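# The Exact Cost of Sampling in Few Stages: Nonparametric Fixed-Width Intervals at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage fixed-width confidence intervals for a bounded mean are studied when the width is fixed and the error probability $\alpha$ tends to $0$. The coverage has to be at least $1-\alpha$ under every distribution. An explicit rule for the size of the last stage is given which guarantees this, whatever the last stage contains. With two stages the rule is first order optimal, at all nondegenerate distributions simultaneously, among two-stage procedures with the same pilot size. For $k\ge3$ stages the locally minimax excess over purely sequential sampling is determined, including its constant. It has the order $L^{2^{2-k}}(\log L)^{1/2-2^{2-k}}$, where $L=\log(1/\alpha)$. No fixed number of stages is second order efficient, and $(1+o(1))\log_2\log L$ stages are necessary and sufficient to reduce the excess to a power of $\log L$.

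*Keywords:* Exchangeability, fixed-width interval, high-confidence asymptotics, multistage sampling, second order efficiency, sequential analysis

## 1 Introduction

This paper determines how many observations a nonparametric fixed-width interval requires when the confidence level is high and the data can be requested in only a few batches. The question goes back to Chang and Steland (2019). Motivated by distributed data, where each query is expensive, they fixed the half-width $d$, let $\alpha\to0$, and studied the first and second order efficiency of a two-stage procedure.

Their coverage result states that the difference between the actual and the nominal level tends to $0$. As $\alpha\to0$, this does not keep the error probability near $\alpha$. For example, their pilot sample has size $O(\sqrt L)$, where $L=\log(1/\alpha)$. For fair coin tosses it is constant with probability $e^{-O(\sqrt L)}$, which is far larger than $\alpha$, and then sampling stops with a wrong interval. We therefore require the error probability to be at most $\alpha$ for every distribution. Some restriction of the model is then unavoidable (Bahadur and Savage, 1956), and we consider all distributions on $[0,1]$.

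Under this requirement the best purely sequential procedure needs about $L/I(F)$ observations, for an information number $I(F)$ defined below. Apart from exceptional distributions $F$, the additional cost of using few stages is as follows.

| Number of stages | Additional observations |
|---|---|
| $2$ | $c_2(F)\,L$ |
| $3$ | $c_3(F)\,L^{1/2}$ |
| $4$ | $c_4(F)\,(L\log L)^{1/4}$ |
| $k\ge3$ | $c_k(F)\,L^{2^{2-k}}(\log L)^{1/2-2^{2-k}}$ |
| $\lceil\log_2\log L\rceil+2$ | $O(\log^4L)$ |

The constants, which also depend on the pilot size, are identified. They are attained without knowledge of $F$ and cannot be improved, pointwise for $k=2$ and in the locally minimax sense for $k\ge3$.

The main difficulty is the last stage. Its size is fixed before it is seen, and an unfavourable last batch cannot be repaired. Stein (1945) solved this problem for normal data. Our nonparametric solution uses the fact that a last batch which spoils the evidence must differ from the earlier data, which is improbable under *every* i.i.d. law. The two effects can be made to cancel exactly.

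For $d\to0$ the classical theory is due to Chow and Robbins (1965), and Hall (1981) showed that three stages then have bounded excess. Chen (2008) constructed multistage procedures with guaranteed coverage for bounded means. For $\alpha\to0$, Deep, Bassamboo and Juneja (2025) found the optimal limiting width for a given sample size. Poiani, Bernasconi and Celli (2025) obtained first order optimal sequential procedures in exponential families, and Deep and Agrawal (2026) proved a central limit theorem for the stopping time of a nonparametric test. Lorden (1983) established the first order efficiency of three-stage tests in exponential families.

The closest work is by Bartroff (2006, 2007), on multistage boundary crossing with known drift and on tests of simple hypotheses. The orders in the table for $k\ge3$ are his critical functions, and the idea of undershooting the target by successively smaller amounts is his. In our problem the distribution is unknown, the number of stages is a hard limit, and the last stage need not reach any boundary. This leads to a second information number $J(F)<I(F)$, which governs the constants.

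We also use betting products (see Waudby-Smith and Ramdas, 2024), the dual form of the Kullback–Leibler projection onto a mean constraint (Honda and Takemura, 2010; Van Parys, Mohajerin Esfahani and Kuhn, 2021), and averaging over permutations to obtain statistics with expectation at most one (see Koning, 2023).

Section 2 introduces the rule for the last stage and solves the two-stage problem. Section 3 treats three and more stages.

## 2 Two-stage fixed-width intervals with guaranteed coverage

Let $X_1,X_2,\dots$ be i.i.d. with law $F$ on $[0,1]$ and mean $\mu(F)$. Fix $0<d<1/2$, let $\alpha<1/e$, and put
$$L=\log(1/\alpha),\qquad \eta=\log L .$$
All limits refer to $\alpha\to0$. A procedure consists of a finite stopping time $N$ and an estimator $\hat\mu$ based on $X_1,\dots,X_N$. It is *valid* if
$$P_G\big(|\hat\mu-\mu(G)|>d\big)\le\alpha\quad\text{for every law } G \text{ on } [0,1].$$
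It has $k$ *stages* if there are sample sizes $N_1\le\dots\le N_k=N$ such that $N_1$ is nonrandom and $N_{j+1}$ is a function of $X_1,\dots,X_{N_j}$.

For $\omega=(a,b,s)\in\Omega=(1,\infty)\times(-\infty,0)\times(0,1)$ define
$$g_\omega(x)=\frac1{a-b-2d}\Big(\frac{a-x}{s}\Big)^{s}\Big(\frac{x-b}{1-s}\Big)^{1-s},\qquad 0\le x\le1 .$$
This function is concave, so its minimum is $m_\omega=\min\{g_\omega(0),g_\omega(1)\}$. Let $A_F(a)=\exp E_F\log(a-X)$ and $B_F(b)=\exp E_F\log(X-b)$. Since
$$y+z=\max_{0<s<1}(y/s)^s\big(z/(1-s)\big)^{1-s},\qquad y,z>0,\tag{2.1}$$
we have $g_\omega\le(a-b)/(a-b-2d)$, and we may define
$$I(F)=\sup_{\omega\in\Omega}E_F\log g_\omega(X)=\sup_{a>1,\,b<0}\log\frac{A_F(a)+B_F(b)}{a-b-2d},\qquad T(F)=\frac1{I(F)}.\tag{2.2}$$
For $\omega_0=(\frac12+\frac1{4d},\frac12-\frac1{4d},\frac12)$ one finds $m_{\omega_0}=(1-4d^2)^{-1/2}>1$. Hence
$$I_0:=-\tfrac12\log(1-4d^2)\ \le\ I(F)\ \le\ I_1:=-\log(1-2d).$$

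Theorem 3.2 shows that $LT(F)$ is the optimal purely sequential sample size. A family of procedures is *first order efficient* at $F$ if $E_FN\sim LT(F)$. It is *second order efficient* at $F$ if $E_FN$ is within $O(1)$ of the infimum over all valid procedures.

If $F$ is nondegenerate, (2.2) has a unique maximizer $\omega_F$, provided $a=1$ and $b=0$ are admitted; see Lemma 2.1. Put
$$\xi=\log g_{\omega_F},\qquad \sigma^2(F)=\operatorname{Var}_F\xi(X),\qquad J(F)=-\log E_Fe^{-\xi(X)} .$$
The function $\xi$ is strictly concave. Thus $\sigma(F)>0$ whenever $F$ has at least three support points.

### 2.1 Procedure

**Preparations:** Let $K=\lceil L\rceil^2$. Let $\Gamma$ consist of all $(\omega,t)$ with coordinates in $K^{-1}\mathbb Z$ such that $\omega\in\Omega$, $a\le K$, $b\ge-K$ and $0\le t<m_\omega$. Add the two points $(\omega_0,0)$ and $(\omega_0,m_{\omega_0}^{1/2})$. Then $\log|\Gamma|=O(\eta)$.

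**Stage I:** Draw $n\ge1$ observations. Let $R_n$ be the smallest integer $r\ge0$ such that, for some $(\omega,t)\in\Gamma$,
$$\binom{n+r}{r}\,t^{\,r}\prod_{i=1}^n\big(g_\omega(X_i)-t\big)\ \ge\ \frac{4|\Gamma|(n+r)^3}{\alpha},\tag{2.3}$$
where $0^0=1$. Fix one such $\omega=(a,b,s)$.

**Stage II:** Draw $R_n$ further observations and put $N=n+R_n$. Let $A_N$ and $B_N$ be the geometric means of the $a-X_i$ and of the $X_i-b$, $i\le N$.

**Solution:** Report $[\hat\mu-d,\hat\mu+d]$, where
$$\hat\mu=a-d-(a-b-2d)\frac{A_N}{A_N+B_N}.$$

We call (2.3) the *completion rule*. The point $(\omega_0,m_{\omega_0}^{1/2})$ shows that $R_n\le C(n+L)$ for every sample, with $C$ depending only on $d$.

**Theorem 2.1.** *The procedure is valid. This remains true if $n$ is any finite stopping time.*

### 2.2 Optimality under high-confidence asymptotics

Suppose that the pilot sample has size about $\gamma L$, where $\gamma>0$. For $\rho>0$ put $e(\rho)=\gamma\log\frac{\gamma+\rho}\gamma+\rho\log\frac{\gamma+\rho}\rho$ and
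$$V(\rho)=\sup_{\omega\in\Omega,\ 0<t<m_\omega}\big\{e(\rho)+\rho\log t+\gamma E_F\log(g_\omega(X)-t)\big\},$$
$$T_\gamma(F)=\gamma+\inf\{\rho>0:V(\rho)>1\}.$$

**Theorem 2.2.** *Let $F$ be nondegenerate and $N_1/L\to\gamma>0$.*

*(i) The completion rule with $n=N_1$ satisfies $E_FN/L\to T_\gamma(F)$.*

*(ii) Every family of valid two-stage procedures with these pilot sizes satisfies $\liminf E_FN/L\ge T_\gamma(F)$.*

*(iii) If $\sigma(F)>0$ and $\gamma\ne T(F)$, then $T_\gamma(F)>T(F)$.*

Thus there is a uniformly best two-stage procedure for each pilot size. When $\sigma(F)>0$, it can be first order efficient only if the pilot size happens to be the optimal sample size.

**Remark 2.1.** A pilot of size $o(L)$ is useless. In that case every family of valid two-stage procedures has $\liminf E_FN/L\ge1/I_0$ for all $F$. By Theorem 2.1 and the point $(\omega_0,0)$, a single stage already achieves this.

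### 2.3 Proofs

*Proof of Theorem 2.1.* Let $\mu$ be the true mean. Fix $(\omega,t)\in\Gamma$, $n\ge1$ and $r\ge0$. Put $N=n+r$, $\pi_i=t/g_\omega(X_i)\in[0,1)$ and
$$U^+=\prod_{i\le N}\frac{a-X_i}{a-\mu},\qquad U^-=\prod_{i\le N}\frac{X_i-b}{\mu-b},\qquad \Pi=\binom Nr\prod_{i\le n}(1-\pi_i)\prod_{n<i\le N}\pi_i .$$
The average of $\Pi$ over all permutations of the sample is the probability that independent Bernoulli$(\pi_i)$ variables have sum $r$. It is therefore at most $1$. The statistics $U^\pm$ are symmetric and have mean $1$, so $E(U^\pm\Pi)\le1$. By Markov's inequality, the probability that
$$\max(U^+,U^-)\,\Pi\ge4|\Gamma|N^3/\alpha\quad\text{for some }(\omega,t),\,n,\,r\tag{2.4}$$
is at most $\sum_N 2|\Gamma|N\cdot\alpha/(4|\Gamma|N^3)<\alpha$.

Now consider the values selected by the procedure. If $\mu>\hat\mu+d$, then $a-\mu<(a-b-2d)A_N/(A_N+B_N)$. By (2.1),
$$U^+=\Big(\frac{A_N}{a-\mu}\Big)^N\ge\Big(\frac{A_N+B_N}{a-b-2d}\Big)^N\ge\prod_{i\le N}g_\omega(X_i).$$
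If $\mu<\hat\mu-d$, the same bound holds for $U^-$. In the product $\Pi\prod_{i\le N}g_\omega(X_i)$ the last $r$ observations cancel, and what remains is the left side of (2.3). Hence noncoverage implies (2.4). ∎

The next lemma describes the least favourable alternatives. We write $\mathrm{KL}$ and $\chi^2$ for the Kullback–Leibler and chi-square divergences.

**Lemma 2.1.** *Let $F$ be nondegenerate, and omit it from the notation.*

*(i) The ratio in (2.2) has a unique maximizer $(a,b)\in[1,\infty)\times(-\infty,0]$, and $A(a),B(b)>0$. Put*
$$D=a-b-2d,\quad s=\frac{A(a)}{A(a)+B(b)},\quad Y^+(x)=\frac{a-x}{sD},\quad Y^-(x)=\frac{x-b}{(1-s)D},$$
*so that $\xi=s\log Y^++(1-s)\log Y^-$.*

*(ii) $E_F\log Y^\pm=I$, $E_F(1/Y^\pm)\le1$ and $E_Fe^{-\xi/s^*}\le3$, where $s^*=\max(s,1-s)$. Further, $0<J\le I$, and $J<I$ if $\sigma>0$.*

*(iii) There are $\lambda_0>0$, bounded functions $h^\pm$ and laws $G^\pm_\lambda\gg F$ on $[0,1]$, $|\lambda|\le\lambda_0$, such that $\mu(G^+_\lambda)-\mu(G^-_{\lambda'})=2d+\lambda-\lambda'$ and*
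$$\log\frac{dF}{dG^\pm_\lambda}=\log Y^\pm-\log(1+\lambda h^\pm),\qquad E_Fh^+=-\frac1{sD},\qquad E_Fh^-=\frac1{(1-s)D}.$$

*(iv) $E_G\xi\le I(G)\le E_G\xi+C\chi^2(G\|F)$ whenever $\chi^2(G\|F)$ is small enough.*

Part (iii) will be used with the following balancing identity. For real $y^\pm$ and $n>0$,
$$\lambda=\frac{s(1-s)D(y^--y^+)}{n}\quad\Longrightarrow\quad y^\pm-n\lambda E_Fh^\pm=sy^++(1-s)y^- .\tag{2.5}$$

*Proof.* (i) The ratio is continuous on the closed quadrant and at most $(a-b)/(a-b-2d)$. As $I>0$, its maximum is attained. The maximizers are the zeros of the nonpositive function
$$\{A(a)-e^Ia\}+\{B(b)+e^Ib\}+2de^I .\tag{2.6}$$
For $a>1$ we have $A'=A\,E(a-X)^{-1}$ and $A''=-A\operatorname{Var}((a-X)^{-1})<0$, and similarly for $B$. So (2.6) is strictly concave and the maximizer is unique. To the right of the maximizing $a$ we have $A'\le e^I$.

If that $a$ equals $1$ and $A(1)=0$, then $A(1+y)\le e^Iy$. This is impossible, since $F\neq\delta_1$ implies $A(1+y)\ge cy^{1-p}$ for some $c,p>0$ and small $y$. Hence $A(a)>0$, and by monotone convergence
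$$A(a)\,E(a-X)^{-1}\le e^I,\quad\text{with equality if } a>1.\tag{2.7}$$
The argument for $b$ is symmetric.

(ii) The first two assertions follow from $A(a)=e^IsD$ and (2.7). Since $sY^++(1-s)Y^->1$, at most one of $Y^\pm(x)$ is below $1$. Therefore $e^{-\xi/s^*}\le\max(1,1/Y^+,1/Y^-)$. Next, $e^{-\xi}\le s/Y^++(1-s)/Y^-$, strictly unless $Y^+=Y^-$. The latter holds for at most one $x$, so $J>0$. The rest is Jensen's inequality.

(iii) Let $G_0^+$ be the measure $dF/Y^+$, with any missing mass placed at $1$. By (2.7), mass is missing only if $Y^+(1)=0$. Hence $dF=Y^+dG^+_0$, and integration shows that $G_0^+$ has mean $\mu^+=a-sD$. In the same way we obtain $G^-_0$ with mean $\mu^-=b+(1-s)D=\mu^+-2d$. Put $h^\pm(x)=(x-\mu^\pm)/\operatorname{Var}_{G_0^\pm}X$ and $dG^\pm_\lambda=(1+\lambda h^\pm)dG_0^\pm$. These laws have means $\mu^\pm+\lambda$, and $E_Fh^\pm=E_{G_0^\pm}(Y^\pm h^\pm)$ has the stated value.

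(iv) The first inequality follows from (2.2), by a limit if $a=1$ or $b=0$. For the second, recall that $E_G\log f\le\mathrm{KL}(G\|G')+\log E_{G'}f$. Apply this to $f=a'-x$, $G'=G_\lambda^+$ and to $f=x-b'$, $G'=G_\lambda^-$, for arbitrary $a'>1$ and $b'<0$. Adding the resulting bounds for $A_G(a')$ and $B_G(b')$ gives $I(G)\le\max_\pm\mathrm{KL}(G\|G_\lambda^\pm)$. With $\chi^2=\chi^2(G\|F)$, the Cauchy–Schwarz inequality gives $E_G\log Y^\pm=I+O(\chi)$ and
$$\mathrm{KL}(G\|G^\pm_\lambda)=E_G\log Y^\pm-\lambda E_Fh^\pm+O(\chi^2+\lambda^2).$$
Now use (2.5) with $n=1$ and $y^\pm=E_G\log Y^\pm$, for which $\lambda=O(\chi)$. ∎

From now on, $F_\theta$ denotes the law with $F$-density proportional to $e^{\theta\xi}$. For small $\theta$,
$$E_{F_\theta}\xi=I+\theta\sigma^2+O(\theta^2),\qquad\chi^2(F_\theta\|F)=O(\theta^2).$$

*Proof of Theorem 2.2.* **Upper bound.** If $V(\rho)>1$, fix $(\omega,t)$ at which the expression defining $V(\rho)$ exceeds $1$, and approximate it by points of $\Gamma$. By Stirling's formula and the law of large numbers, (2.3) holds for $r=\lceil\rho L\rceil$ with probability tending to $1$. As $R_{N_1}\le CL$, we obtain $\limsup E_FN/L\le T_\gamma(F)$. So (i) will follow from (ii).

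**Duality.** For a law $Q$ on $[0,1]$ put $H=(\gamma F+\rho Q)/(\gamma+\rho)$ and
$$\Theta(Q)=\gamma\,\mathrm{KL}(F\|H)+\rho\,\mathrm{KL}(Q\|H),\qquad\Psi(Q)=(\gamma+\rho)I(H)+\Theta(Q).$$
We claim that
$$V(\rho)=\min_Q\Psi(Q).\tag{2.8}$$
For every measurable $\pi:[0,1]\to[0,1]$, Gibbs' inequality gives
$$\Theta(Q)\ge e(\rho)+\gamma E_F\log(1-\pi)+\rho E_Q\log\pi,$$
with equality if $\pi=\rho\,dQ/((\gamma+\rho)\,dH)$. For $\pi=t/g_\omega$ this becomes
$$(\gamma+\rho)E_H\log g_\omega+\Theta(Q)\ \ge\ e(\rho)+\rho\log t+\gamma E_F\log(g_\omega-t).\tag{2.9}$$
Hence $\Psi\ge V(\rho)$.

For each $\omega$, equality holds in (2.9) for some $Q$ and some $t\le m_\omega$. Indeed, take the largest $t\le m_\omega$ with $\gamma E_F[t/(g_\omega-t)]\le\rho$ and set $\rho\,dQ=\gamma t\,dF/(g_\omega-t)$. Mass can be missing only if $t=m_\omega$, and then we place it at a minimizer of $g_\omega$. So the minimum over $Q$ of the left side of (2.9) is at most $V(\rho)$.

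For small $\varepsilon>0$ define $I_\varepsilon$ and $\Psi_\varepsilon$ by restricting (2.2) to $a\ge1+\varepsilon$, $b\le-\varepsilon$. The maximizer for $I_\varepsilon(H)$ lies in a compact subset of $\Omega$ which does not depend on $H$. It is unique by the proof of Lemma 2.1(i), because $H$ is nondegenerate. The functional $I_\varepsilon$ is weakly continuous, and $\Theta$ is convex and weakly lower semicontinuous. So $\Psi_\varepsilon$ has a minimizer $Q_\varepsilon$, with associated maximizer $\omega_\varepsilon$.

By Danskin's theorem, a maximum over a compact set with a unique maximizer has the directional derivatives of the active function. As $\Theta$ is convex, $Q_\varepsilon$ therefore also minimizes the left side of (2.9) for $\omega=\omega_\varepsilon$. Thus the compact sets $\{\Psi_\varepsilon\le V(\rho)\}$ are nonempty. They decrease as $\varepsilon\downarrow0$, and a common point satisfies $\Psi\le V(\rho)$. This proves (2.8).

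**Lower bound.** We may assume $T_\gamma(F)>\gamma$. Let $0<\rho<T_\gamma(F)-\gamma$. By (2.8) there is $Q$ with $\Psi(Q)\le1$. Apply Lemma 2.1 to the corresponding law $H$. For small $\delta>0$,
$$\gamma\mathrm{KL}(F\|G_\lambda^\pm)+(\rho-\delta)\mathrm{KL}(Q\|G^\pm_\lambda)=\Psi(Q)-\delta\,\mathrm{KL}(Q\|G_0^\pm)-(\gamma+\rho)\lambda E_Hh^\pm+O(\lambda^2+\delta|\lambda|).$$
The two numbers $\mathrm{KL}(Q\|G_0^\pm)$ are finite and not both zero. By (2.5), both expressions are less than $1$ for some $\lambda=O(\delta)$. Increase $\lambda$ slightly for the upper sign. We obtain laws $G^\pm$, with means more than $2d$ apart, for which both expressions are less than $1-2\varepsilon$ for some $\varepsilon>0$.

Let $r=\lfloor(\rho-\delta)L\rfloor$, and suppose that $P_F(N\le N_1+r)\ge c>0$ along a subsequence. This event depends only on the pilot, so it has the same probability under $P^*=F^{N_1}\otimes Q^r$. Every interval of length $2d$ misses one of the two means. Hence, for one sign, the event that $N\le N_1+r$ and $\mu(G^\pm)$ is missed has $P^*$-probability at least $c/2$.

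By the law of large numbers, the log-likelihood ratio of $P^*$ to $(G^\pm)^{N_1+r}$ is at most $(1-\varepsilon)L$ with $P^*$-probability tending to $1$. So the error probability under $G^\pm$ is eventually at least $(c/4)e^{-(1-\varepsilon)L}>\alpha$. This contradiction proves (ii).

**Strict inefficiency.** The case $\gamma>T(F)$ is trivial. If $\gamma<T(F)$, insert $Q=F_{-\theta}$ in (2.8). By Lemma 2.1(iv),
$$V(\rho)\le(\gamma+\rho)I-\rho\sigma^2\theta+C\theta^2,$$
uniformly for bounded $\rho$. For small $\theta>0$ the right side increases in $\rho$ and is less than $1$ at $\rho=T(F)-\gamma$. This proves (iii). ∎

*Proof of Remark 2.1.* Use the change of measure from the lower bound with $Q=\mathrm{Bernoulli}(\frac12)$ and $G^\pm=(1-\varepsilon)\mathrm{Bernoulli}(\frac12\pm d')+\varepsilon F$, where $(1-\varepsilon)d'>d$. The pilot contributes $o(L)$ to the log-likelihood ratio, and $\mathrm{KL}(Q\|G^\pm)\to I_0$ as $\varepsilon\to0$ and $d'\to d$. ∎

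## 3 Three and more stages

### 3.1 Procedure

Let $k\ge3$, and measure the evidence in the first $n$ observations by
$$Z_n=\max_{(\omega,0)\in\Gamma}\sum_{i\le n}\log g_\omega(X_i)\ \ge\ nI_0 .$$

**Stage 1:** Draw $N_1=\lceil\gamma L\rceil$ observations, and let $\hat\omega$ attain $Z_{N_1}$. Let $\hat I$ and $\hat\sigma^2$ be the empirical mean and variance of the $\log g_{\hat\omega}(X_i)$, and put
$$\hat J=-\log\Big(\frac1{N_1}\sum_{i\le N_1}\min\{1/g_{\hat\omega}(X_i),\eta\}\Big).$$
Define
$$x_j=\sqrt{(2^{2-j}-2^{3-k})\,\eta},\qquad\hat x_j=x_j+1\quad(2\le j\le k-2),\qquad\hat x_{k-1}=\Phi^{-1}(\hat J/\hat I).$$
Here $\Phi$ is the standard normal distribution function, and $\hat J/\hat I$ is truncated to $[1/K,1-1/K]$.

**Stages $j=2,\dots,k-1$:** Put $\hat m_j=(L-Z_{N_{j-1}})_+/\hat I$ and $\hat v_j=\hat\sigma^2\hat m_j(1+\hat m_j/N_1)$. Sample up to
$$N_j=N_{j-1}+\Big\lceil\big(\hat m_j-\hat x_j\sqrt{\hat v_j}\,/\hat I\big)_+\Big\rceil .$$

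**Stage $k$:** Apply the completion rule with $n=N_{k-1}$.

The procedure is valid by Theorem 2.1. Each intermediate stage has size $O(L)$ and is empty once $N_{j-1}\ge L/I_0$. So $N\le CL$ for every sample.

### 3.2 The second order term

Fix $F$ with $\sigma=\sigma(F)>0$, write $I,T,J$ for its characteristics, and let $0<\gamma<T$. Define
$$v_2=\sigma^2\,\frac{T(T-\gamma)}{\gamma}\,L,\qquad v_{j+1}=\sigma^2T\,x_j\sqrt{v_j}\quad(2\le j\le k-2),$$
$$\mathcal E_k=\frac{\varphi\big(\Phi^{-1}(J/I)\big)}{J}\,\sqrt{v_{k-1}},\qquad\varphi=\Phi' .$$
By induction, $\mathcal E_k$ is a positive constant times $L^{2^{2-k}}\eta^{1/2-2^{2-k}}$. To exclude superefficiency, procedures are judged on the shrinking neighbourhoods
$$\mathcal U_L=\{G:\chi^2(G\|F)\le\eta^{3/2}/L\}.$$

**Theorem 3.1.** *Let $k\ge3$ be fixed, $\sigma(F)>0$ and $0<\gamma<T(F)$.*

*(i) Every family of valid $k$-stage procedures with $\limsup N_1/L\le\gamma$ satisfies*
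$$\sup_{G\in\mathcal U_L}\big(E_GN-LT(G)\big)\ge(1-o(1))\,\mathcal E_k .$$

*(ii) The procedure of Section 3.1 satisfies*
$$\sup_{G\in\mathcal U_L}\big(E_GN-LT(G)\big)=(1+o(1))\,\mathcal E_k .$$

**Remark 3.1.** The canonical pilot size is $\gamma=1/I_1$. Point masses have $T=1/I_1$, so procedures which are first order efficient everywhere must satisfy $\limsup N_1/L\le1/I_1$. Every nondegenerate $F$ has $T(F)>1/I_1$, by Lemma 2.1(i) and Jensen's inequality. Hence one procedure is optimal among them at all $F$ with $\sigma(F)>0$ simultaneously.

The next result justifies the benchmark $LT(F)$ and allows the number of stages to grow.

**Theorem 3.2.** *Let $\sigma(F)>0$. There are $c,C>0$, depending only on $F$ and $d$, such that the following holds for small $\alpha$.*

*(i) Every valid procedure has $E_FN\ge LT-C\eta^2$. Sampling one observation at a time until $R_n=0$ is valid and has $E_FN\le LT+C\eta$.*

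*(ii) For every $k\ge2$, every valid $k$-stage procedure has*
$$E_FN\ge LT+ck^{-2}L^{2^{1-k}}-C\eta^2 .$$

*(iii) The procedure of Section 3.1 with $\gamma=1/I_1$, $k=\lceil\log_2\eta\rceil+2$ and all $\hat x_j$ replaced by $\eta^2$ has $E_FN\le LT+C\eta^4$.*

In particular, no fixed number of stages is second order efficient at any $F$ with $\sigma(F)>0$. By (ii), an excess bounded by a power of $\eta$ requires $k\ge\log_2\eta-\log_2\log\eta-O(1)$.

### 3.3 Proofs

#### 3.3.1 Preliminaries

We use the inequalities of Bernstein, Hoeffding and Berry–Esseen and Cramér's theorem on moderate deviations; see Petrov (1975). The last is needed in the following form. Let $\zeta$ be a standardized sum of at least $L^c$ i.i.d. terms with a uniformly bounded exponential moment and variance bounded away from $0$. Then $P(\zeta\ge x)=e^{-(1+o(1))x^2/2}$ for $x$ of order $\sqrt\eta$.

Let $\bar n=\lceil C_0L\rceil$, where $C_0\ge3T$ is so large that our own procedures have $N\le\bar n$. A statement about $X_1,\dots,X_{\bar n}$ holds *overwhelmingly* if it fails with $P_F$-probability at most $e^{-c\eta^2}$. The same is then true uniformly under $G\in\mathcal U_L$, since for such events
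$$P_G(E)^2\le P_F(E)\,\big(1+\chi^2(G\|F)\big)^{\bar n}\le P_F(E)\,e^{C\eta^{3/2}} .$$
Exceptional events thus contribute $o(1)$ to the mean of any variable whose second moment is polynomial in $L$. We use this without further mention.

For $G\in\mathcal U_L$ put $I_G=E_G\xi$, $S_n=\sum_{i\le n}\xi(X_i)$ and $M_n=S_n-nI_G$, where $\xi$ always refers to $F$. By Lemma 2.1 and the Cauchy–Schwarz inequality, $E_Ge^{|\xi|/2}\le C$, and the mean and variance of $\xi$ under $G$ are within $O(\eta/\sqrt L)$ of $I$ and $\sigma^2$. Lemma 2.1(iv) gives
$$LT(G)\le L/I_G\le LT(G)+C\eta^2 .\tag{3.1}$$
By Bernstein's inequality, overwhelmingly
$$|M_{n'}-M_n|\le C\eta\sqrt{n'-n}+\eta^2,\qquad0\le n\le n'\le\bar n.\tag{3.2}$$
The same holds for the $F$-centred partial sums of $\log Y^\pm$ and $h^\pm$. Hence the log-likelihood ratios $\Lambda_n^\pm(\lambda)$ of $F$ to $G_\lambda^\pm$ overwhelmingly satisfy, for all $n\le\bar n$ and $|\lambda|\le\lambda_0$,
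$$\Lambda^\pm_n(\lambda)=\sum_{i\le n}\log Y^\pm(X_i)-n\lambda E_Fh^\pm+O(\eta^2+L\lambda^2).\tag{3.3}$$
Finally, let $\mathcal L=L^{-1}\mathbb Z\cap[-\lambda_0,\lambda_0]$.

#### 3.3.2 The last stage

The next two lemmas show that an observation in a short last stage is worth $J$, although it adds $I$ to $S_n$ on average.

**Lemma 3.1.** *Let $J'>J$. Consider a valid procedure with $N=n+r$, where $n$ is a stopping time and $0\le r\le L^{2/3}$ is determined by $X_1,\dots,X_n$. Overwhelmingly, $N>\bar n$ or*
$$S_n+J'r\ge L-C\eta^2 .$$
*The constants do not depend on the procedure.*

*Proof.* Let $q^\pm_\lambda$ be the conditional error probability under $G_\lambda^\pm$, given $X_1,\dots,X_n$. By validity, $E_F\big(q_\lambda^\pm e^{-\Lambda_n^\pm(\lambda)}\big)\le\alpha$. So on $\{N\le\bar n\}$, overwhelmingly,
$$q_\lambda^\pm\le\exp\big(\Lambda_n^\pm(\lambda)-L+\eta^2\big)\quad\text{for all }\lambda\in\mathcal L.\tag{3.4}$$

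Let $dQ=e^{J-\xi}dF$ and $f^\pm=\log(dQ/dG_0^\pm)=\log Y^\pm-\xi+J$. By Lemma 2.1(ii) and Hölder's inequality, $f^\pm$ has finite variance under $Q$. The means $\kappa^\pm=E_Qf^\pm$ satisfy $s\kappa^++(1-s)\kappa^-=J$.

Fix $X_1,\dots,X_n$ and draw the last $r$ observations from $Q$. With probability at least $1/2$, the sums of $f^\pm$ over them are at most $r\kappa^\pm+C\sqrt r$ for both signs. Put $\lambda^-=\lambda$ and $\lambda^+=\lambda+1/L$. The interval misses at least one of the means of the $G^\pm_{\lambda^\pm}$. A change of measure therefore gives, for at least one sign,
$$q^\pm_{\lambda^\pm}\ge\tfrac14\exp\big(-r\kappa^\pm-C\sqrt r-Cr|\lambda^\pm|\big).$$
Together with (3.4), this shows that whenever $\lambda^\pm\in\mathcal L$,
$$\max_\pm\big\{\Lambda_n^\pm(\lambda^\pm)+r\kappa^\pm\big\}\ge L-C\big(\eta^2+\sqrt r+r|\lambda|\big).\tag{3.5}$$

As $\Lambda_n^\pm\le Cn$, the choice $\lambda=0$ gives $n\ge cL$. Next put $y^\pm=\sum_{i\le n}\log Y^\pm(X_i)+r\kappa^\pm$, and let $\lambda$ be the value in (2.5), rounded to $\mathcal L$. Then $\lambda=O(\eta/\sqrt L+r/L)$. By (2.5) and (3.3), inequality (3.5) becomes
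$$S_n+Jr\ge L-C\big(\eta^2+\sqrt r+r^2/L\big).$$
Since $r\le L^{2/3}$, the last two terms together are at most $(J'-J)r+O(1)$. ∎

**Lemma 3.2.** *Let $0<J''<J$ and $N_1=\lceil\gamma L\rceil$. Overwhelmingly, for all $N_1\le n\le\bar n$:*

*(i) $S_n-1\le Z_n\le S_n+C\eta^2$. The first inequality holds surely for all $n\le\bar n$.*

*(ii) $\hat\sigma=\sigma+O(L^{-1/12})$ and $\hat J=J+o(1)$.*

*(iii) If $L-S_n\le L^{2/3}$, then $R_n\le(L-S_n)_+/J''+2\eta^2$.*

*Proof.* For small $\epsilon\ge1/K$ choose a grid point $\omega^\epsilon$ as follows. Move the coordinates $a$ and $b$ of $\omega_F$ away from $[0,1]$ by amounts in $[\epsilon,2\epsilon]$, and round $s$. This increases $a-x$ and $x-b$, and at the new values $|\partial_s\log g_\omega|\le C\eta$. Hence
$$\log g_{\omega^\epsilon}\ge\xi-C(\epsilon+\eta/K),\qquad m_{\omega^\epsilon}\ge c\,\epsilon^{s^*}.\tag{3.6}$$

(i) The first inequality is (3.6) with $\epsilon=1/K$. For each grid value $a'$ and each $\lambda\in\mathcal L$, the variable
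$$e^{-\Lambda_n^+(\lambda)}\prod_{i\le n}\frac{a'-X_i}{a'-\mu(G_\lambda^+)}$$
has $F$-expectation at most $1$. The same holds for its counterpart with $b'$ and $G^-_\lambda$. Overwhelmingly, all these variables are at most $e^{\eta^2}$. Adding the resulting bounds for the two geometric means gives $Z_n\le\max_\pm\Lambda_n^\pm(\lambda)+\eta^2$. Choose $\lambda$ as in the preceding proof, with $r=0$.

(ii) On the grid, $|\log g_\omega|\le C\eta$. By Hoeffding's inequality, the pilot averages of $\log g_\omega$, $\log^2g_\omega$ and $\min(1/g_\omega,\eta)$ are overwhelmingly within $L^{-1/3}$ of their $F$-means, for all grid points. Hence $\int\log g_{\hat\omega}\,dF\ge I-O(L^{-1/3})$, and in particular $\hat a-\hat b$ is bounded.

The function (2.6) is concave, and strongly concave near its maximizer. So $(\hat a,\hat b)$ is within $O(L^{-1/6})$ of $(a,b)$. The logarithm of the ratio of the two sides of (2.1), at a given $s$, is the binary Kullback–Leibler divergence of $s$ from $y/(y+z)$. By Pinsker's inequality and (2.7), also $\hat s-s=O(L^{-1/6})$.

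It follows that $\|\log g_{\hat\omega}-\xi\|_{L^2(F)}=O(L^{-1/12})$. If $a=1$ or $b=0$, we use here that $\log^2(1+y)\le y$ for $y\ge0$ and that $E_F(1/Y^\pm)\le1$. Both assertions follow, the second because $y\mapsto\min(e^{-y},\eta)$ has Lipschitz constant $\eta$.

(iii) Put $r=\lceil(L-S_n)_+/J''+\eta^2\rceil$. Fix $q\in(1,1/s^*)$, so that $q<2$, and let $g=g_{\omega^\epsilon}$ with $\epsilon=(r/L)^q$. Let $t$ be the grid value nearest to $re^J/n$. Then $t\sim re^J/n$. By (3.6),
$$t/\min g=O\big((r/L)^{1-qs^*}\big)=o(1),\qquad\sum_{i\le n}\log g(X_i)\ge S_n-o(r),$$
and $1/g\le(1+o(1))\min(e^{-\xi},L^{qs^*})$. Since $qs^*<1$, Bernstein's inequality gives overwhelmingly $\sum_{i\le n}1/g(X_i)\le(1+o(1))ne^{-J}$. Consequently
$$\sum_{i\le n}\log(g(X_i)-t)\ge S_n-r-o(r).$$
Moreover, $\log\binom{n+r}r\ge r\log(en/r)-O(\eta)$ and $r\log t=r\log(r/n)+Jr+o(r)$. So the logarithm of the left side of (2.3) is at least
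$$S_n+(J-o(1))r-O(\eta)\ \ge\ L+J''\eta^2-O(\eta).$$
The logarithm of the right side is $L+O(\eta)$. Hence $R_n\le r$. ∎

These lemmas reduce the problem to steering a random walk. Define the deficits and the loss
$$\Delta_j=L-S_{N_j},\qquad\ell(y)=(I/J)\,y_+-y,\qquad\bar\ell=\min(\ell,L^{3/5}).$$
Since $J<I$, we have $\ell(y)\ge c|y|$. For standard normal $\zeta$, differentiation shows that
$$\min_xE\,\ell(x-\zeta)=c_*:=(I/J)\,\varphi\big(\Phi^{-1}(J/I)\big),\quad\text{attained at }x=\Phi^{-1}(J/I).\tag{3.7}$$
Note that $I\mathcal E_k=c_*\sqrt{v_{k-1}}$.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $C$ such that, for large $L$, all $k\ge2$, all valid $k$-stage procedures and all $G\in\mathcal U_L$,*
$$I_GE_GN-L\ge(1-\varepsilon)E_G\bar\ell(\Delta_{k-1})-C\eta^2 .$$
*For an arbitrary valid procedure the left side is at least $-C\eta^2$.*

*Proof.* Put $r=\min(N-N_{k-1},\lfloor L^{2/3}\rfloor)$ and $n=N-r$. Both are known at time $N_{k-1}\le n$, so Lemma 3.1 applies. Take $J'\in(J,I)$ close to $J$.

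By optional stopping, $W=I_GN-L+M_{n\wedge\bar n}$ has mean $I_GE_GN-L$. Its negative part has a second moment polynomial in $L$. On $\{N>\bar n\}$ we overwhelmingly have $W\ge L$. On $\{N\le\bar n\}$ we have $W=S_n+I_Gr-L$, and Lemma 3.1 gives the following.

- If $r=\lfloor L^{2/3}\rfloor$, then $W\ge(I_G-J')r-C\eta^2\ge L^{3/5}$.
- Otherwise $n=N_{k-1}$ and $r\ge(\Delta_{k-1}-C\eta^2)_+/J'$. Hence $W\ge(1-\varepsilon)\ell(\Delta_{k-1})-C\eta^2$.

For an arbitrary procedure use $r=0$. ∎

#### 3.3.3 Proof of Theorem 3.1(i)

By Lemma 3.1 with $r=0$ and by (3.2), overwhelmingly $N\ge\lceil\gamma L\rceil$. Replacing each $N_j$ by $\max(N_j,\lceil\gamma L\rceil)$ therefore changes $E_GN$ by $o(1)$, and we may assume $N_1/L\to\gamma$. By (3.1) and Lemma 3.3 it suffices to prove
$$\sup_{G\in\mathcal U_L}E_G\bar\ell(\Delta_{k-1})\ge(c_*-o(1))\sqrt{v_{k-1}},\tag{3.8}$$
and we may pass to subsequences. Write $m_j=N_j-N_{j-1}$, and let $P_j=\Delta_{j-1}-m_jI$ be the deficit planned for stage $j$.

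**The case $k=3$.** Let $\theta=h/(\sigma^2\sqrt L)$ with $h$ fixed, so that eventually $F_\theta\in\mathcal U_L$. Put $U_L=(S_{N_1}-N_1I)/(\gamma\sqrt L)$. The log-likelihood ratio of $F_\theta$ to $F$ on the pilot is $(\gamma/\sigma^2)(hU_L-h^2/2)+o(1)$.

Along a subsequence, $(U_L,P_2/\sqrt L)$ converges in law under $F$ in $\mathbb R\times[-\infty,\infty]$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) it also converges under $F_\theta$, to a pair $(U,P)$. Here $U\sim N(h,\sigma^2/\gamma)$, and the conditional law of $P$ given $U$ does not depend on $h$. Under $F_\theta$ it follows that
$$\Delta_2/\sqrt L\ \xrightarrow{\ d\ }\ P-(T-\gamma)h-\sigma\sqrt{T-\gamma}\,\zeta,$$
with an independent standard normal $\zeta$. Indeed, for bounded $P_2/\sqrt L$ we have $m_2/L\to T-\gamma$, and the central limit theorem applies. In general $(\Delta_2-P_2)/\sqrt L=O_P(1+|P_2|/L)$, which covers $P=\pm\infty$.

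By Fatou's lemma, the lower limit of the left side of (3.8), divided by $\sqrt L$, is at least the expected loss of this limit variable, for every $h$. Average over $h\sim N(0,\tau^2)$. Given $(U,P)$, the parameter $h$ is normal with variance $(\gamma/\sigma^2+\tau^{-2})^{-1}$. By (3.7) the average is at least
$$c_*\Big(\frac{(T-\gamma)^2}{\gamma/\sigma^2+\tau^{-2}}+\sigma^2(T-\gamma)\Big)^{1/2}.$$
As $\tau\to\infty$ this tends to $c_*\sqrt{v_2/L}$.

**The case $k\ge4$.** We may assume that the left side of (3.8) is $O(\sqrt{v_{k-1}})$. There is $c>0$ with $E_Ge^{-c\xi}\le1$ on $\mathcal U_L$. So after any stopping time, the probability that $S_n$ ever falls by $y$ is at most $e^{-cy}$. An overshoot therefore persists, and for $2\le j\le k-2$,
$$\sup_{G\in\mathcal U_L}P_G(\Delta_j\le-\sqrt{v_j})\le C\sqrt{v_{k-1}/v_j}=e^{-(1+o(1))x_j^2/2}.\tag{3.9}$$
Put $\delta_j=x_j\sqrt{v_j}$. We show by induction that, for every $\varepsilon>0$,
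$$P_F\big(\Delta_j\ge(1-\varepsilon)\delta_j\big)\to1,\qquad2\le j\le k-2.\tag{3.10}$$

Let $j=2$ and $y=(1-\varepsilon)\delta_2$. Suppose that $P_F(P_2\le y)$ stays away from $0$ along a subsequence. Then so does the probability of
$$E=\{P_2\le y,\ |S_{N_1}-N_1I|\le C\sqrt L\}$$
for large $C$. Let $\theta=y/(\sigma^2TL)=O(\sqrt{\eta/L})$, so that $F_\theta\in\mathcal U_L$. The likelihood ratio on the pilot gives
$$P_{F_\theta}(E)\ge\exp\Big(-\frac{\gamma y^2}{2\sigma^2T^2L}-o(\eta)\Big).$$
On $E$ we have $m_2\ge(T-\gamma-o(1))L$. Hence the conditional mean of $\Delta_2$ under $F_\theta$ is at most $(\gamma/T+o(1))y$. By Cramér's theorem, the conditional probability of $\{\Delta_2\le-\sqrt{v_2}\}$ is at least
$$\exp\Big(-\frac{\gamma^2y^2}{2\sigma^2T^2(T-\gamma)L}-o(\eta)\Big).$$
The product of the two bounds is $\exp(-y^2/(2v_2)-o(\eta))$. As $y^2/v_2=(1-\varepsilon)^2x_2^2$, this contradicts (3.9). Thus $P_2>y$ with probability tending to $1$. Then $m_2=O_P(L)$ and $\Delta_2=P_2+O_P(\sqrt L)$, which proves (3.10) for $j=2$.

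Let $3\le j\le k-1$ and $\varepsilon<1/4$. Condition on the first $j-1$ stages, with $\Delta_{j-1}\ge(1-\varepsilon)\delta_{j-1}$. Under $F$ we have $\Delta_j=P_j-\sigma\sqrt{m_j}\,\zeta_j$, with a standardized sum $\zeta_j$. There are two cases.

(a) If $m_j<(1-2\varepsilon)T\delta_{j-1}$, then $P_j\ge\varepsilon\delta_{j-1}$. So $\Delta_j\ge\varepsilon\delta_{j-1}/2$ with conditional probability tending to $1$. This is of larger order than $\sqrt{\eta v_j}$.

(b) Otherwise $\sigma^2m_j\ge(1-2\varepsilon)v_j$.

Suppose that $j\le k-2$, that (b) holds and that $P_j\le(1-\varepsilon)x_j\sigma\sqrt{m_j}$. By Cramér's theorem, $\{\Delta_j\le-\sqrt{v_j}\}$ has conditional probability at least $e^{-(1-\varepsilon)x_j^2/2}$. By (3.9) this situation has probability $o(1)$. In the rest of case (b), $\Delta_j\ge(1-2\varepsilon)^{3/2}\delta_j$ with conditional probability tending to $1$. This completes the induction.

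Finally let $j=k-1$. In case (a) the conditional mean of $\bar\ell(\Delta_{k-1})$ is of larger order than $\sqrt{v_{k-1}}$. In case (b), for any fixed $u>0$ and large $L$, it is at least
$$\sqrt{(1-2\varepsilon)v_{k-1}}\ \inf_xE\min\{\ell(x-\zeta_{k-1}),u\}.$$
By the central limit theorem and (3.7), the infimum tends to $c_*$ when first $L\to\infty$ and then $u\to\infty$. This proves (3.8). ∎

#### 3.3.4 Proof of Theorem 3.1(ii)

All estimates are uniform in $G\in\mathcal U_L$. By Lemma 3.2(i), overwhelmingly $\hat I=I_G+M_{N_1}/N_1+O(\eta^2/L)$. Inserting the definition of $N_j$, we obtain for every nonempty stage $2\le j\le k-1$
$$\Delta_j=\hat x_j\sqrt{\hat v_j}+\frac{m_j}{N_1}M_{N_1}-(M_{N_j}-M_{N_{j-1}})+O(\eta^2).\tag{3.11}$$
Overwhelmingly $m_2=m+O(\eta\sqrt L)$, where $m=\lfloor(T-\gamma)L\rfloor$. By (3.2) and (3.11), $\Delta_j=O(\eta\sqrt L)$ for $2\le j\le k-1$. Optional stopping and Lemma 3.2(iii) now give, for every $\varepsilon>0$,
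$$I_GE_GN-L=E_G\big(I_GR_{N_{k-1}}-\Delta_{k-1}\big)\le(1+\varepsilon)E_G\ell(\Delta_{k-1})+C\eta^2 .\tag{3.12}$$
By (3.1) and part (i), it remains to show that $E_G\ell(\Delta_{k-1})\le(c_*+o(1))\sqrt{v_{k-1}}$.

Let $y_0=\sqrt{v_{k-1}}/\eta$, which exceeds a positive power of $L$. Let $H_j$ be the event that $\Delta_i\ge y_0$ for all $2\le i<j$. Put $w_2=v_2$, and $w_j=\sigma^2T\Delta_{j-1}1_{H_j}$ for $j\ge3$. We claim that overwhelmingly, on $H_j$,
$$\Delta_j=\sqrt{w_j}\,\big(\hat x_j-\zeta_j+O(L^{-c})\big),\tag{3.13}$$
where the $\zeta_j$ are defined as follows.

For $j=2$, let $\zeta_2$ be the standardized version of $M_{N_1+m}-M_{N_1}-(m/N_1)M_{N_1}$, a variable with variance $v_2(1+O(L^{-c}))$. By (3.2), replacing $m_2$ by $m$ in (3.11) causes an error $O(\eta^2L^{1/4})$. By Lemma 3.2, $\hat v_2=v_2(1+O(L^{-c}))$. This gives (3.13).

For $j\ge3$, let $\zeta_j$ be the conditionally standardized version of $M_{N_j}-M_{N_{j-1}}$, with $\zeta_j=0$ for an empty stage. On $H_j$ we have $y_0\le\Delta_{j-1}\le C\eta\sqrt L$. Hence $m_j=T\Delta_{j-1}(1+O(L^{-c}))$ and $\hat v_j=w_j(1+O(L^{-c}))$. The term $m_jM_{N_1}/N_1$ is $O(\eta^2)$, so (3.13) follows again.

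Each $\zeta_j$ is a sum of independent centred terms with weights $O(L^{-c})$ and bounded exponential moments. For $j\ge3$ this holds conditionally on the earlier stages. So $\zeta_j$ is asymptotically standard normal. Expanding its cumulant generating function gives $Ee^{x\zeta_j}\le e^{x^2/2+o(1)}$ for $1\le x\le C\sqrt\eta$, and hence $E(\zeta_j-x)_+\le e^{-x^2/2+o(1)}$. We draw three conclusions from (3.13).

First, $E_Gw_{j+1}\le(1+o(1))\sigma^2Tx_j(E_Gw_j)^{1/2}+o(1)$ for $j\le k-2$, by Jensen's inequality. By induction, $E_Gw_j\le(1+o(1))v_j$ for $j\le k-1$.

Second, for $j\le k-2$,
$$E_G\big[(-\Delta_j)_+;H_j\big]\le C\sqrt{v_j}\,e^{-(x_j+1)^2/2}+o(1)=o(\sqrt{v_{k-1}}).$$
Here we used that $\sqrt{v_j}\,e^{-x_j^2/2}=\eta^{O(1)}\sqrt{v_{k-1}}$ and that $x_j$ has the order $\sqrt\eta$.

Third, overwhelmingly $\hat x_{k-1}=\Phi^{-1}(J/I)+o(1)$. By (3.7),
$$E_G\big[\ell(\Delta_{k-1});H_{k-1}\big]\le(c_*+o(1))\sqrt{v_{k-1}} .$$

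Off $H_{k-1}$, let $j\le k-2$ be the first index with $\Delta_j<y_0$. Overwhelmingly, each of the stages $j+1,\dots,k-1$ then has size $O(y_0)$. So $\ell(\Delta_{k-1})\le(-\Delta_j)_++O(y_0)$. By the second conclusion, this event contributes $o(\sqrt{v_{k-1}})$. ∎

#### 3.3.5 Proof of Theorem 3.2

(i) The lower bound is contained in Lemma 3.3. The sequential rule is valid by Theorem 2.1, and it stops by time $\bar n$ because $Z_n\ge nI_0$. Since $Z_n\ge S_n-1$, it stops no later than the first passage of $S_n$ over $L+C\eta$. As $\xi\le I_1$, Wald's identity gives the upper bound.

(ii) There is $C_1\ge4$ such that, for all $m\ge0$, $z\ge1$ and $|\Delta|\ge y\ge1$,
$$P_F(|\Delta-S_m|\le z)\le C_1z/\sqrt y .$$
This is trivial if $z\ge\sqrt y/4$. Otherwise it follows from Chebyshev's inequality if $mI\le y/2$, and from the Berry–Esseen inequality if $mI>y/2$.

Put $\beta=1/(2C_1k)$, $\Delta_0=z_0=L$ and $z_j=\beta\sqrt{z_{j-1}}$. Then $z_j\ge\beta^2L^{2^{-j}}$. If $\beta^2L^{2^{1-k}}<1$, the assertion follows from (i). Otherwise apply the preceding bound conditionally at each stage. It shows that $|\Delta_j|\ge z_j$ for all $j\le k-1$ with probability at least $1/2$. Hence $E_F\bar\ell(\Delta_{k-1})\ge c\beta^2L^{2^{1-k}}$, and Lemma 3.3 with $G=F$ gives the claim.

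(iii) The constants in (3.2) and (3.11) do not depend on $k$. With $\hat x_j=\eta^2$, they show that overwhelmingly every nonempty intermediate stage satisfies
$$-C\eta^2\le\Delta_j\le C\eta^2\big(1+|\Delta_{j-1}|\big)^{1/2}.$$
Overwhelmingly, the second stage is nonempty and $|\Delta_1|\le L$. A later stage is empty only if $\Delta_{j-1}\le C\eta^4$, and then all further intermediate stages are empty. Iteration gives $|\Delta_{k-1}|\le C\eta^4L^{2^{2-k}}\le C\eta^4$, since $2^{2-k}\le1/\eta$. Now apply (3.12) with $G=F$. ∎
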